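\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\X}{\mathbb{X}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\xb}{\overline{x}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\crit}{crit}
\DeclareMathOperator{\dom}{dom}

\title{Subregularity of subdifferentials and KL property of exponent 1/2:
an elementary proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
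\maketitle

\begin{abstract}
For a uniformly prox-regular function, a theorem of Pan and Liu compares the
KL property of exponent $1/2$ with the subregularity of the subdifferential.
This note derives the comparison directly from the definitions. The difficult
step, from the KL inequality to quadratic growth, is reduced to one
minimization over a ball. It needs no subgradient flow, Ekeland principle,
slope or subdifferential calculus. The part of the theorem on the critical set
is proved exactly as stated. The part on the local minimum set is false as
stated: one direction needs lower semicontinuity and the other a separation of
stationary values. We prove the corrected equivalence, and show by two
examples that neither condition can be omitted.
\end{abstract}

\section{Introduction}

For a proper function $f$, the length of a subgradient near a critical point
may control two quantities. If it controls the distance to the critical set,
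the subdifferential is called subregular. If its square controls the gap in
function values, $f$ is said to have the Kurdyka-{\L}ojasiewicz (KL) property
of exponent $1/2$. Both properties are used to obtain linear convergence of
first-order methods. The main theorem of Pan and Liu
\cite[Theorem 3.2]{PanLiu} relates them for uniformly prox-regular functions,
on the local minimum set in part (i) and on the critical set in part (ii).
Closely related results are due to Drusvyatskiy, Ioffe and Lewis \cite{DIL},
Li and Pong \cite{LiPong}, and Liao, Ding and Zheng \cite{LDZ}.

\medskip

The one difficult step is to show that the KL inequality at a local minimizer
forces quadratic growth. Two arguments are in use; see
\cite[Section 1.3]{RB} for their history. The first bounds the length of
(sub)gradient curves \cite{OV,BNPS}, and so depends on their existence theory.
The second applies an error bound based on Ekeland's principle. Pan and Liu
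use the first for convex functions, and the second, by quoting
\cite[Corollary 2]{NT}, in general. The shortest version known to us is
\cite[Theorem 3.7]{DIL}, which is also followed in \cite{LDZ}. It applies
Ioffe's basic lemma \cite{Ioffe} to $\sqrt{f-f(\xb)}$, uses a chain rule for
slopes, and needs a comparison between slopes and subgradients to be stated in
terms of $\partial f$. Versions that avoid slopes use a nonsmooth sum rule
instead \cite[Section 3]{KLYZ}. In finite dimensions Ekeland's principle can
be replaced by compactness, but the perturbation is still a nonsmooth
multiple of the norm, and a subgradient of $f$ must still be extracted.

\medskip

In Section \ref{sec3} we keep the square root from this argument and dispense
with the other tools. We minimize $\sqrt{f-f(\xb)}$ plus a quadratic over the
largest ball around a given point whose interior contains no critical point.
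Squaring the inequality that expresses minimality gives a polynomial touching
$f$ from below. Its gradient is a subgradient by definition, and the KL
inequality for this one subgradient is the growth estimate. Smooth
perturbation is the idea of Borwein and Preiss \cite{BP}, whose principle has
been applied to error bounds before (see, e.g., \cite{DHP}), and touching from
below is familiar from viscosity solutions \cite{CL}. The growth estimate
itself is known; our contribution is this direct proof of it. The remaining
implications are short known computations, which we give in full.

\medskip

We obtain part (ii) of \cite[Theorem 3.2]{PanLiu} under its original
hypotheses. Part (i) asserts that, for a proper uniformly prox-regular function
continuous at its local minimizers, the two properties are equivalent on the
local minimum set. Section \ref{sec4} shows that this cannot be proved as
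written. One direction needs $f$ to be lower semicontinuous (lsc), which is
tacitly used in \cite{PanLiu} through \cite{NT}. The other fails even for a
function with Lipschitz gradient, because the separation hypothesis of
\cite[Proposition 3.2]{PanLiu} is missing from the theorem. We show that the
KL property implies this hypothesis, so that restoring it is the weakest
possible repair of that direction.

\section{Notations and preliminaries}\label{sec2}

Throughout, $\X$ is a finite-dimensional Euclidean space and $\B(x,r)$ is the
closed ball with center $x$ and radius $r$. The function
$f\colon\X\to(-\infty,+\infty]$ is always proper, that is, finite somewhere.
It is assumed lsc only where we say so. The set of its local minimizers in
$\dom f$ is denoted by $\mathcal{S}_f^*$.

\subsection{Subdifferentials and subregularity}

\begin{definition}[{\cite[Definition 8.3]{RW}}]\label{def-sub}
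Let $x\in\dom f$. A vector $v$ belongs to the regular subdifferential
$\widehat{\partial}f(x)$ if
\[
 f(z)\ge f(x)+\langle v,z-x\rangle+o(\|z-x\|)\quad\text{as }z\to x.
\]
It belongs to the limiting subdifferential $\partial f(x)$ if
$(x^k,f(x^k),v^k)\to(x,f(x),v)$ for some $x^k$ and
$v^k\in\widehat{\partial}f(x^k)$. Both sets are empty outside $\dom f$.
\end{definition}

With $\crit f:=\{x\mid 0\in\partial f(x)\}$ and
$\dist(\cdot,\emptyset):=+\infty$, we write
\[
 d(x):=\dist(x,\crit f),\qquad s(x):=\dist(0,\partial f(x)).
\]

\begin{remark}\label{touch}
If $q$ is differentiable at $y$, $q\le f$ near $y$ and $q(y)=f(y)$, then
$\nabla q(y)\in\widehat{\partial}f(y)\subseteq\partial f(y)$ by
Definition \ref{def-sub}. Taking $q$ constant gives
$\mathcal{S}_f^*\subseteq\crit f$.
\end{remark}

\begin{definition}
Let $\xb\in\crit f$. The mapping $\partial f$ is \emph{subregular} at $\xb$
(for the origin) if, for some $\kappa>0$,
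\begin{equation}\label{SR}
 d(x)\le\kappa\,s(x)\quad\text{for all $x$ near $\xb$}.
\end{equation}
It is subregular \emph{relative to} a subset of $\crit f$ if it is subregular
at each point of that subset. The function $f$ has \emph{quadratic growth} at
$\xb$ if, for some $\nu>0$,
\begin{equation}\label{QG}
 f(x)-f(\xb)\ge\nu\,d(x)^2\quad\text{for all $x$ near $\xb$}.
\end{equation}
\end{definition}

\subsection{Kurdyka-{\L}ojasiewicz property}

\begin{definition}
The function $f$ has the \emph{KL property of exponent $1/2$} at
$\xb\in\dom\partial f$ if there are $c,\varepsilon,\eta>0$ such that
\begin{equation}\label{KL}
 s(x)\ge c\sqrt{f(x)-f(\xb)}\quad\text{whenever }x\in\B(\xb,\varepsilon)
 \text{ and }f(\xb)\le f(x)<f(\xb)+\eta.
\end{equation}
If this is so at every point of $\dom\partial f$, then $f$ is a
\emph{KL function of exponent $1/2$}.
\end{definition}

Points with $f(x)=f(\xb)$ are usually excluded from \eqref{KL}. Including them
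changes nothing.

\begin{remark}\label{noncrit}
The property can fail only at critical points
(cf.\ \cite[Lemma 2.1]{ABRS}). Indeed, if it fails at $\xb$, the choices
$c=\varepsilon=\eta=1/k$ give $v^k\in\partial f(x^k)$ with
$(x^k,f(x^k),v^k)\to(\xb,f(\xb),0)$. By Definition \ref{def-sub}, we may move
the $k$th triple by less than $1/k$ so that $v^k\in\widehat{\partial}f(x^k)$.
Hence $0\in\partial f(\xb)$.
\end{remark}

\subsection{Uniformly prox-regular functions}

\begin{definition}[{\cite[Definition 2.5]{PanLiu}}]
The function $f$ is \emph{uniformly prox-regular} at $\xb\in\dom f$ if there
are $\delta>0$ and $\rho\ge0$ such that
\begin{equation}\label{UPR}
 f(u)\ge f(x)+\langle v,u-x\rangle-\frac{\rho}{2}\|u-x\|^2
\end{equation}
for all $x,u\in\B(\xb,\delta)$ with $f(x)\le f(\xb)+\delta$ and all
$v\in\partial f(x)$. It is uniformly prox-regular if this holds at every point
of $\dom f$.
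\end{definition}

A function with locally Lipschitz gradient has this property, with $\rho$ a
local Lipschitz constant of the gradient.

\section{Subregularity and KL property of exponent 1/2}\label{sec3}

The convex and the nonconvex cases both rest on the following lemma.

\begin{lemma}\label{key}
Let $f$ be lsc and let \eqref{KL} hold at $\xb\in\mathcal{S}_f^*$. Then $f$
has quadratic growth at $\xb$ with $\nu=c^2/16$.
\end{lemma}

\begin{proof}
Normalize $f(\xb)=0$, and shrink $\varepsilon$ so that $f\ge0$ on
$\B(\xb,\varepsilon)$ and $c^2\varepsilon^2\le\eta$. Fix
$x\in\B(\xb,\varepsilon/2)$ and put $r:=d(x)\le\varepsilon/2$, so that
$\B(x,r)\subseteq\B(\xb,\varepsilon)$. We must show $cr\le4\sqrt{f(x)}$. This
is clear unless $r>0$ and $f(x)<\eta$, which we now assume.

With $a:=\sqrt{f(x)}/r^2$, the lsc function
\[
 \Phi(z):=\sqrt{f(z)}+a\|z-x\|^2
\]
attains its minimum $m$ over $\B(x,r)$. On the boundary of this ball
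$\Phi\ge ar^2=\Phi(x)$, so there is a minimizer $y$ with $\|y-x\|<r$. From
$\Phi(y)\le\Phi(x)$ we get $f(y)\le f(x)<\eta$. Also $f(y)>0$, since otherwise
$y$ would be a local minimizer of $f$, hence a critical point at distance less
than $d(x)$ from $x$.

On the ball we have $\sqrt{f(z)}\ge m-a\|z-x\|^2$, with equality at $y$. The
right side is therefore positive near $y$, and squaring gives
\[
 f(z)\ge q(z):=\big(m-a\|z-x\|^2\big)^2\quad\text{for $z$ near $y$},
 \qquad f(y)=q(y).
\]
Thus $\nabla q(y)=-4a\sqrt{f(y)}\,(y-x)$ belongs to $\partial f(y)$ by
Remark \ref{touch}, and \eqref{KL} at $y$ yields
\[
 c\le4a\|y-x\|\le4ar=4\sqrt{f(x)}/r.\qedhere
\]
\end{proof}

\begin{remark}
The same proof gives the optimal constant. For $p>1$, use the differentiable
penalty $a\|z-x\|^p$ with $a=\sqrt{f(x)}/r^p$. The last line becomes
$c\le2p\sqrt{f(x)}/r$, and letting $p\downarrow1$ gives $\nu=c^2/4$ on the
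same neighborhood. This is the constant of \cite[Proposition 3.1]{PanLiu}, and
it is attained by $f(x)=x^2$.
\end{remark}

\subsection{The convex case}

The next equivalence goes back to \cite[Theorem 3.3]{AG} and
\cite[Theorem 5]{BNPS}. It contains \cite[Theorem 3.1]{PanLiu}, whose
continuity assumption is not needed.

\begin{theorem}\label{convex}
Let $f$ be lsc and convex, and let $\xb\in\crit f$. The following are
equivalent:
\begin{itemize}
 \item[(i)] $\partial f$ is subregular at $\xb$;
 \item[(ii)] $f$ has quadratic growth at $\xb$;
 \item[(iii)] $f$ has the KL property of exponent $1/2$ at $\xb$.
\end{itemize}
\end{theorem}

\begin{proof}
Critical points are global minimizers, so
$f(x)-f(\xb)=f(x)-f(u)\le\|v\|\|x-u\|$ for $u\in\crit f$ and
$v\in\partial f(x)$. Hence $f(x)-f(\xb)\le s(x)d(x)$ on $\dom\partial f$,
outside of which \eqref{SR} and \eqref{KL} are trivial. Under (ii) this gives
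$\nu d(x)\le s(x)$ near $\xb$, which is (i). Under (i) it gives
$f(x)-f(\xb)\le\kappa s(x)^2$ near $\xb$, which implies (iii). Finally, (iii)
implies (ii) by Lemma \ref{key}.
\end{proof}

\subsection{The nonconvex case}

Without convexity, nearby critical points may have different values. The
\emph{separation condition} at $\xb\in\crit f$ requires that
\begin{equation}\label{SEP}
 f(u)\le f(\xb)\quad\text{for all $u\in\crit f$ near $\xb$}.
\end{equation}

\begin{proposition}\label{forward}
Let $f$ be continuous at $\xb\in\crit f$ and have the KL property of exponent
$1/2$ there. Then \eqref{SEP} holds. If $f$ also has quadratic growth at
$\xb$, then $\partial f$ is subregular at $\xb$.
\end{proposition}

\begin{proof}
By continuity $f<f(\xb)+\eta$ near $\xb$. Hence
$c^2(f(x)-f(\xb))\le s(x)^2$ for all $x$ near $\xb$, by \eqref{KL} if
$f(x)\ge f(\xb)$ and trivially otherwise. At critical points this is
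\eqref{SEP}. Combined with \eqref{QG}, it gives $c\sqrt{\nu}\,d(x)\le s(x)$.
\end{proof}

The reverse direction is the computation of \cite[Proposition 3.8]{DIL} and
\cite[Proposition 3.2]{PanLiu}. We take an infimum in place of a projection,
because $\crit f$ need not be closed.

\begin{proposition}\label{backward}
Let $f$ be uniformly prox-regular at $\xb\in\crit f$. If $\partial f$ is
subregular at $\xb$ and \eqref{SEP} holds, then $f$ has the KL property of
exponent $1/2$ at $\xb$.
\end{proposition}

\begin{proof}
Shrink the constant $\delta$ of \eqref{UPR} so that \eqref{SR} and \eqref{SEP}
hold on $\B(\xb,\delta)$. Let $x\in\B(\xb,\delta/2)$ satisfy
$f(x)<f(\xb)+\delta$, and let $v\in\partial f(x)$. Every $u\in\crit f$ with
$\|u-x\|\le\|\xb-x\|$ lies in $\B(\xb,\delta)$, so
\[
 f(x)-f(\xb)\le f(x)-f(u)\le\|v\|\|u-x\|+\frac{\rho}{2}\|u-x\|^2.
\]
Taking the infimum over these $u$ and $v$ and using \eqref{SR}, we obtain
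\[
 f(x)-f(\xb)\le s(x)d(x)+\frac{\rho}{2}d(x)^2
 \le\Big(\kappa+\frac{\rho\kappa^2}{2}\Big)s(x)^2.\qedhere
\]
\end{proof}

\begin{assumption}[{\cite[Assumption 3.1]{PanLiu}}]\label{assump}
Condition \eqref{SEP} holds at every $\xb\in\crit f$.
\end{assumption}

We now reach the main theorem. Part (ii) is \cite[Theorem 3.2(ii)]{PanLiu},
and part (i) is the corrected form of \cite[Theorem 3.2(i)]{PanLiu}.

\begin{theorem}\label{main}
Let $f$ be proper and uniformly prox-regular.
\begin{itemize}
 \item[(i)] Let $f$ be lsc, and continuous at $\xb\in\mathcal{S}_f^*$. Then
 $f$ has the KL property of exponent $1/2$ at $\xb$ if and only if
 $\partial f$ is subregular at $\xb$ and \eqref{SEP} holds. In particular, if
 continuity and \eqref{SEP} hold at each point of $\mathcal{S}_f^*$, then $f$
 has this KL property on $\mathcal{S}_f^*$ exactly when $\partial f$ is
 subregular relative to $\mathcal{S}_f^*$.

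 \item[(ii)] If Assumption \ref{assump} holds and $\partial f$ is subregular
 relative to $\crit f$, then $f$ is a KL function of exponent $1/2$.
 Conversely, if $f$ is a KL function of exponent $1/2$ that is continuous and
 has quadratic growth at each critical point, then $\partial f$ is subregular
 relative to $\crit f$.
\end{itemize}
\end{theorem}

\begin{proof}
(i) The KL property at $\xb$ gives quadratic growth by Lemma \ref{key}, and
then subregularity and \eqref{SEP} by Proposition \ref{forward}. The converse
is Proposition \ref{backward}.

(ii) Proposition \ref{backward} gives the KL property at the critical points,
and Remark \ref{noncrit} gives it on the rest of $\dom\partial f$. The
converse is Proposition \ref{forward}.
\end{proof}

\subsection{The structured nonconvex case}

For completeness we also recover \cite[Theorem 3.3]{PanLiu}, by the same
reduction as there. As in its original proof, the smooth term is taken to have
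a locally Lipschitz gradient.

\begin{corollary}
Let $f=g+h$ and $\xb\in\crit f$, where $g$ has a Lipschitz gradient near $\xb$
and $h$ is uniformly prox-regular at $\xb$. If $\partial f$ is subregular at
$\xb$ and \eqref{SEP} holds, then $f$ has the KL property of exponent $1/2$ at
$\xb$.
\end{corollary}

\begin{proof}
Let $\delta,\rho$ be the constants of \eqref{UPR} for $h$. Choose
$\delta'\in(0,\delta/2]$ so that $\nabla g$ is $L$-Lipschitz and
$|g-g(\xb)|\le\delta/2$ on $\B(\xb,2\delta')$. For $x\in\B(\xb,\delta')$,
Definition \ref{def-sub} gives $\partial f(x)=\nabla g(x)+\partial h(x)$, and
$f(x)\le f(\xb)+\delta'$ implies $h(x)\le h(\xb)+\delta$. Adding \eqref{UPR}
for $g$ and for $h$ gives \eqref{UPR} for $f$, with constants $\delta'$ and
$\rho+L$. Now apply Proposition \ref{backward}.
\end{proof}

\section{Examples for the main result}\label{sec4}

Both functions below are proper, uniformly prox-regular and continuous at
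their local minimizers, so they meet all the stated hypotheses of
\cite[Theorem 3.2(i)]{PanLiu}. Each violates one direction of the equivalence
asserted there.

\begin{example}[Separation cannot be omitted]
Consider the closed set and the function
\[
 Z:=\{0\}\cup\bigcup_{n\in\mathbb{Z}}\{t\in\R\mid 4^n\le|t|\le2\cdot4^n\},
 \qquad f(x):=\int_0^{|x|}\dist(t,Z)\,dt.
\]
The derivative $f'(x)=\operatorname{sign}(x)\dist(x,Z)$ is $1$-Lipschitz, so
$f$ is continuous and uniformly prox-regular. Moreover $\crit f=Z$ and
$s(x)=d(x)$ for all $x$, so $\partial f$ is subregular at every critical
point. The gaps of $Z$ accumulate at $0$, whence $f(x)>0=f(0)$ for $x\ne0$.
Thus $0$ is the global minimizer. But the points $x^k=4^{-k}\to0$ satisfy
$0<f(x^k)\to0$ and $s(x^k)=0$, so \eqref{KL} fails at $0$.

Measuring the distance to $\mathcal{S}_f^*$ in \eqref{SR} would not help. The
interior points of $Z$ are local minimizers and are dense in $Z$, so
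$\dist(\cdot,\mathcal{S}_f^*)=d$.
\end{example}

\begin{example}[Lower semicontinuity cannot be omitted]
Let $\theta(x):=1/k$ if $x$ is rational with least positive denominator $k$,
and $\theta(x):=1$ if $x$ is irrational. Put $f(0)=g(0)=0$ and, for $x\ne0$,
\[
 g(x):=x^4\big(1+\sin(1/x)\big),\qquad
 f(x):=g(x)+\theta(x)\,x^4\sin^2(1/x).
\]
The derivative $g'$ is locally Lipschitz, since it is continuous and $g''$ is
bounded on bounded subsets of $\R\setminus\{0\}$. We have $f\ge g\ge0$, and
$f=g$ exactly on the closed set
\[
 A:=\{0\}\cup\{1/(n\pi)\mid n\in\mathbb{Z}\setminus\{0\}\}.
\]
If $x\notin A$, then $\liminf_{z\to x}f(z)=g(x)<f(x)$, so
$\widehat{\partial}f(x)=\emptyset$. If $x\in A$, then
$f(z)-g(z)=O(|z-x|^2)$, so $f$ is differentiable at $x$ with derivative
$g'(x)$. Hence $\partial f(x)=\{g'(x)\}$ on $A$, and $\partial f$ is empty
elsewhere. Since $f\ge g$ with equality on $A$, inequality \eqref{UPR} passes
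from $g$ to $f$, and $f$ is uniformly prox-regular.

At $x=1/(n\pi)$ we have
\[
 f(x)=x^4,\qquad g'(x)=x^2\big(4x-(-1)^n\big)\ne0.
\]
Therefore $\crit f=\mathcal{S}_f^*=\{0\}$, and $f$ is continuous at $0$. For
$|x|\le1/8$ we get $s(x)\ge\frac12\sqrt{f(x)}$, so \eqref{KL} holds at $0$.
However, $s(x)/d(x)\to0$ along $x=1/(n\pi)$, so $\partial f$ is not subregular
at $0$.
\end{example}

\section{Conclusions}

For an lsc function, quadratic growth at a local minimizer follows from the KL
inequality of exponent $1/2$ applied to one explicit subgradient. The only
existence result needed is that an lsc function attains its minimum on a
compact set. Together with two short estimates, this proves the convex and
the uniformly prox-regular theorems of \cite{PanLiu}, once the statement on
the local minimum set is corrected as the two examples require.

\end{document}
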